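# The Price of Evicting Models in General Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that keeps receiving environment models from an operator must eventually discard some of them. We determine what this costs in reward. The environment may depend arbitrarily on the history. Regret is measured over $T$ rounds of $H$ steps, against the best $H$-step plan from the current history. Each model drawn from the operator is correct with probability at least $w$. The agent carries at most $K$ models between rounds and queries them as black boxes about the current round only. Neither the environment nor the operator sees which models it holds.

Suppose that $K\ge 2\lceil\log_2T\rceil$, $w\le 1/32$, $T\ge 1/w$, and a round has at least $1/w$ action sequences. We show that the minimax expected regret is, up to logarithmic factors,
$$\min\left\{T,\ \sqrt{\frac{T}{w\min\{1,wK\}}}\right\}.$$
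Four models already suffice for regret $\tilde O(T^{3/4}/w)$.

These upper bounds need models that can evaluate every policy. If a model reveals only its own plan and that plan's value, then any agent with $K+1\le 1/(64w)$ and polynomially many draws per round suffers regret $\Omega(T/\log T)$ in some environment with binary actions and logarithmic $H$.

## 1 Introduction

AIXI (Hutter 2005) plans with a Bayesian mixture over all computable environments, so it never has to give up a hypothesis. An implementation can run only a few models at once. Yang-Zhao, Ng and Hutter (2024) proposed *dynamic knowledge injection* to overcome the resulting bias. An operator supplies new models during the agent's life, and a new model replaces an old one when resources run out.

Their analysis concerns the error of the agent's value estimates, relative to a sequence of environments that is assumed to stay in the pool. It does not say which model should leave, and it does not bound the reward that is lost. Their experiments keep ten models and drop the one with the lowest weight. The question behind the proposal is therefore still open: can a small, changing pool do the work of the full mixture?

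Eviction is difficult for two reasons. A correct model may agree with many wrong ones for a long time before it becomes useful. Moreover, the environment sees the agent's actions, so it can react when a model is being tried.

We study the case where each draw from the operator is correct with probability at least $w$ and is otherwise arbitrary. Models are black boxes that cannot be scored on past rounds, and the contents of the pool are private. Regret is measured against the best plan for the next $H$ steps. We prove three results.

1. **A small pool suffices.** If models can evaluate every policy, a pool of size $K\ge2\lceil\log_2T\rceil$ gives expected regret $\tilde O(\sqrt{T/w}+\sqrt{T/K}/w)$ in every environment. A pool of any fixed even size $K\ge4$ gives $\tilde O(T^{1/2+1/K}/w)$.
2. **The first rate is optimal up to logarithms**, when $w\le1/32$ and there are at least $1/w$ rounds and $1/w$ action sequences per round. Until the bound becomes linear in $T$, a pool smaller than $1/w$ multiplies the regret by $1/\sqrt{wK}$.
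3. **Plans cannot replace models.** Suppose each model reveals only its own plan and promised value. A pool of size $\lceil(\ln T)/w\rceil$ still gives $\tilde O(\sqrt{T/w})$. With $K+1\le1/(64w)$, polynomially many draws per round and a polynomially large action set, the worst-case regret is $\Omega(T/\log T)$.

The first two results extend, with matching dependence on the number of phases, to an operator whose correct models change over time.

### Related Work

Guarantees for general reinforcement learning usually keep every unrefuted model available. Examples are the sample complexity bounds of Lattimore, Hutter and Sunehag (2013), Thompson sampling (Leike et al. 2016), and the optimistic agents with growing classes of Sunehag and Hutter (2015). Mourtada and Maillard (2017) treat growing sets of experts. Laskey (1992) studies a memory-limited Bayesian who compares a current model with one alternative at a time.

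The closest quantitative work concerns prediction with $n$ experts and limited memory (Srinivas et al. 2022; Peng and Zhang 2023; Braverman et al. 2026). Peng and Rubinstein (2023) obtain regret $\tilde O(\sqrt{nT/s})$ in space $s$ against an oblivious adversary. They also show that an adaptive adversary forces space $\tilde\Omega(\sqrt n)$ for sublinear regret. The preprint arXiv:2612.28113 limits the number of subscribed experts against an oblivious adversary. Saad and Blanchard (2023) obtain constant regret for exp-concave losses from a few queries per round, while storing a statistic for every expert. In stationary stochastic bandits, constant memory costs only logarithmic factors (Liau et al. 2018).

Our setting combines bandit feedback, a reactive environment and the existence of correct models. To our knowledge, no regret bound or lower bound for a bounded pool was known in this setting.

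We borrow several ideas. Sampling experts at several time scales, analysing experts that do not influence the run, and letting an adversary respond to recently followed experts all appear in Peng and Rubinstein (2023). Our exploration rule is a form of inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020). Hypotheses that offer only an action and a promise are studied by Oesterheld, Demski and Conitzer (2023). Sun et al. (2019) separate model-based from model-free learning without memory limits. Our separation disappears when the pool is large.

## 2 Background and Notation

### General Reinforcement Learning

The action, observation and reward sets are finite. An environment $\mu$ gives the distribution of the next observation and reward as an arbitrary function of the history and the current action. There are no resets, and we make no Markov or mixing assumption.

Time is divided into $T$ rounds of $H$ steps. Rewards are scaled so that the total reward $R_t$ of round $t$ lies in $[0,1]$. Let $\Pi$ be the finite set of deterministic $H$-step policies. Given the history at the start of round $t$, let $V_t(\pi)$ be the expected value of $R_t$ under $\pi$, and put $V_t^*=\max_{\pi\in\Pi}V_t(\pi)$. If the agent executes $\pi_t$ in round $t$, its regret on a set $I$ of rounds is
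$$\mathrm{Reg}(I)=\sum_{t\in I}\big(V_t^*-V_t(\pi_t)\big).$$
We write $\mathrm{Reg}_T$ when $I=[1,T]$.

### Prediction with Expert Advice

We use two standard facts about the square loss.

**Proposition 1** (Cesa-Bianchi and Lugosi 2006, Chapter 3). *Let predictions and outcomes lie in $[0,1]$. Average the predictions of at most $M$ experts with weights proportional to $e^{-L_i/2}$, where $L_i$ is expert $i$'s cumulative square loss. At every time, the cumulative square loss of the average exceeds that of each expert by at most $2\ln M$.*

Write $\ell_t^*=(V_t(\pi_t)-R_t)^2$.

**Proposition 2.** *Let $z_t\in[0,1]$ be determined before $\pi_t$ is executed. Fix a round $s$ and $\lambda>0$. With probability at least $1-e^{-\lambda}$, for all $t\ge s$,*
$$\sum_{u=s}^t\big[(z_u-R_u)^2-\ell_u^*\big]\ \ge\ \frac12\sum_{u=s}^t\big(z_u-V_u(\pi_u)\big)^2-\lambda .$$

*Proof.* Put $d_u=z_u-V_u(\pi_u)$ and $\varepsilon_u=R_u-V_u(\pi_u)$. The summand on the left is $d_u^2-2d_u\varepsilon_u$. By Hoeffding's lemma, $\exp\sum_u(2d_u\varepsilon_u-d_u^2/2)$ is a supermartingale. Apply Ville's inequality. ∎

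## 3 Knowledge Injection with a Bounded Pool

### Specialists

A *specialist* $i$ maps the history at the start of round $t$ to a function $V_{t,i}:\Pi\to[0,1]$ and a *plan* that maximizes this function. Any model of the percepts defines a specialist. It may use the whole history, for example to train itself.

A specialist is *correct* on a set of rounds if $V_{t,i}=V_t$ in each of those rounds, for every history. It need not predict individual observations correctly.

### The Operator and the Pool

In each round the operator has a distribution over specialists, which may depend on the history. The agent may take finitely many independent draws from it. The environment and the operator see the history, but not the draws or the agent's internal state.

**Definition 1** (Competent operator). The operator is *$w$-competent* on an interval $[t_0,t_1]$ if, in every round $t$ of the interval and after every history, a draw is correct on $[t,t_1]$ with probability at least $w$.

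For example, an operator who samples from a fixed prior is $w$-competent on $[1,T]$, with $w$ the prior weight of $\mu$. We say that there are *$S$ phases* if $[1,T]$ splits into $S$ fixed intervals on each of which the operator is $w$-competent. The agent does not know their endpoints.

**Definition 2** ($K$-pool agent). A *$K$-pool agent* carries at most $K$ specialists from one round to the next. In round $t$ it may query $V_{t,i}$ and the plan of any specialist that it has carried or just drawn. It has no other access to specialists. Its remaining memory and its computation are unrestricted.

In particular, specialists have no visible names and cannot be queried about other rounds. A discarded specialist can return only as a new draw.

## 4 The ChallengerAIXI Agent

Fix integers $J,m\ge1$ and $b\ge2$ with $b^J\ge T$, and a number $\gamma>0$. Put
$$M=Jm,\qquad \lambda=\ln(4MT^3).$$

The agent's life is divided into *terms*. During a term it acts on a mixture $\xi$ over a fixed *committee* of at most $M$ specialists. The first committee is a single draw.

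For each $j=1,\dots,J$, the rounds from the start of a term onwards are partitioned into consecutive *blocks* of length $b^j$. These blocks form a $b$-ary tree with a single root. Each block has $m$ *challengers*, which are scored but have no influence on the agent's actions.

**Algorithm 1** (ChallengerAIXI). In round $t$:

1. Draw $m$ challengers for each block that begins at $t$.
2. Let $V_{t,\xi}$ be the average of the committee's functions $V_{t,i}$, with weights proportional to $\exp(-\frac12\sum_u\ell_{u,i})$. The sum runs over the earlier rounds of the term. Let $\hat\pi_t$ maximize $V_{t,\xi}$.
3. Draw one more specialist, the *scout*. Record its plan $\pi_t'$ and put $g_t=V_{t,\xi}(\hat\pi_t)-V_{t,\xi}(\pi_t')\ge0$.
4. Execute $\pi_t=\pi_t'$ with probability $1/(1+\gamma g_t)$, and $\pi_t=\hat\pi_t$ otherwise. Discard the scout.
5. Compute $\ell_t=(V_{t,\xi}(\pi_t)-R_t)^2$, and $\ell_{t,i}=(V_{t,i}(\pi_t)-R_t)^2$ for each held specialist. The *lead* of challenger $i$ is the sum of $\ell_u-\ell_{u,i}$ since it was drawn.
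6. If some lead exceeds $4\lambda$, replace the committee by **all** $M$ current challengers and begin a new term in the next round. Otherwise discard the challengers whose blocks have ended.

This is a $2M$-pool agent. It holds at most one additional specialist within a round.

### Value Convergence

Let $e_t=(V_{t,\xi}(\pi_t)-V_t(\pi_t))^2$ be the squared error of the agent's value estimate, and put
$$B=\frac{70\,\lambda\, bJ}{\min\{1,wm\}}.$$

**Theorem 1.** *In every environment, and on every interval $I\subseteq[1,T]$ on which the operator is $w$-competent, ChallengerAIXI satisfies $\mathbb E\sum_{t\in I}e_t\le B$.*

The theorem accounts for the agent's own evictions. It assumes nothing about the pool at the start of $I$.

### Regret

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$\mathbb E\,\mathrm{Reg}(I)\le\frac{3|I|}{\gamma}+\frac{2\gamma B}{w}.$$
*If there are $S$ phases and $\gamma=\sqrt{wT/(SB)}$, then $\mathbb E\,\mathrm{Reg}_T\le5\sqrt{SBT/w}$.*

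**Corollary 1.** *Let $T\ge2$, suppose there are $S$ phases, and let $w$ and $S$ be known.*

*(a) If $K\ge2\lceil\log_2T\rceil$, there is a $K$-pool agent with*
$$\mathbb E\,\mathrm{Reg}_T=O\left(\log^{3/2}(KT)\sqrt{\frac{ST}{w\min\{1,wK\}}}\right).$$

*(b) If $K\ge4$ is even, there is a $K$-pool agent with*
$$\mathbb E\,\mathrm{Reg}_T=O\big(\sqrt{KS\log(KT)}\;T^{1/2+1/K}/w\big).$$

*Proof.* For (a), take $b=2$, $J=\lceil\log_2T\rceil$ and $m=\lfloor K/(2J)\rfloor\ge K/(4J)$. For (b), take $J=K/2$, $m=1$ and $b=\lceil T^{2/K}\rceil$. ∎

Sublinear regret requires no knowledge of $w$ or $T$. Take $J=2$, $m=1$, $b=\lceil\sqrt T\rceil$ and $\gamma=T^{1/4}$, and restart with doubling horizons. Suppose the operator samples from a prior over a countable class, such as the computable environments. Theorem 2 shows that this 4-pool agent has expected regret $O(T^{3/4}\log T/w_\mu^2)$ in every environment $\mu$ with prior weight $w_\mu>0$.

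### Lower Bounds

The next theorem matches Corollary 1(a) in $T$, $S$, $w$ and $K$, up to logarithmic factors.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $w\le1/32$, $K,S\ge1$ and $T\ge S/w$. For every $K$-pool agent there are an environment with $H=1$ and $\lfloor1/w\rfloor$ actions, and an operator with $S$ phases, such that*
$$\mathbb E\,\mathrm{Reg}_T\ge c\min\left\{T,\sqrt{\frac{ST}{w\min\{1,wK\}}}\right\}.$$

ChallengerAIXI asks its challengers to evaluate policies that other specialists proposed. This ability is essential. Call an agent *plan-only* if a query returns just the specialist's plan and the value that the specialist assigns to it.

**Theorem 4.** *Let $K,Q,T\ge1$ and $w\le1/(64(K+1))$. Consider any plan-only $K$-pool agent that takes at most $Q$ draws per round. There are an environment with $H=1$ and $\mathrm{poly}(K,Q,T)$ actions, and an operator with a fixed distribution that is $w$-competent on $[1,T]$, such that*
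$$\mathbb E\,\mathrm{Reg}_T\ge\frac{T}{6\log_2(T+1)}.$$

Both theorems also hold with binary actions, by spelling each action over $H=\lceil\log_2|\mathcal A|\rceil$ steps and paying the reward at the last step. Unused strings receive a fair-coin reward.

For a concrete contrast, take $K=4$ and $w=1/320$. Full specialists allow regret $\tilde O(T^{3/4})$, whereas plans and promised values force $\Omega(T/\log T)$. The gap is caused by eviction, as the following standard optimistic argument shows (compare Maillard et al. 2013).

**Proposition 3.** *Let $T\ge2$, let the operator be $w$-competent on $[1,T]$, and put $N=\lceil(\ln T)/w\rceil$. There is a plan-only $N$-pool agent with $\mathbb E\,\mathrm{Reg}_T\le\sqrt{NT\ln T}+N+2$.*

### Proof Sketch

For Theorem 1, observe that the agent behaves identically, whichever challengers it holds, until a term ends. Errors therefore cannot be timed to avoid the correct challengers. Each block that accumulates a large error has a fixed chance of containing one, and that challenger would end the term. A wrong challenger might end the term first, which is why all challengers are promoted together. Once the committee contains a correct specialist, it is unlikely to be replaced during the phase.

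For Theorem 2, a correct scout either shows that the mixture's optimal value is nearly high enough, or proposes a plan that the mixture undervalues. In the second case, executing that plan contributes to the error bounded in Theorem 1.

In Theorem 3, the environment withdraws an advantageous action once it has been used a few times, and periodically relabels the actions. Evidence about any one model then arrives slowly, and it can accumulate for only $K$ models at a time.

In Theorem 4, a plan identifies the specialist that proposed it. The environment responds to repeated use of a specialist by withholding its advantage for doubling periods. No specialist can be tested more than logarithmically often. The rewards of wrong specialists are chosen to conceal the remaining evidence exactly.

Full proofs are in the Appendix.

## 5 Discussion and Conclusion

A changing pool of logarithmic size can achieve regret of order $\sqrt T$, up to logarithms, in any environment for which the operator supplies correct models often enough. The unavoidable cost of a pool smaller than $1/w$ is a further factor $1/\sqrt{wK}$. The results also suggest a design rule: a new model should be judged by its predictions about behaviour that it did not choose. Judging it only by following its advice can require a pool of order $1/w$.

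There are several limitations. Correctness means exact values for all $H$-step policies, which is stronger than having a Markov state abstraction. The benchmark looks only $H$ steps ahead of the actual history, so it does not penalize entering a trap whose cost comes later. We count models and ignore the cost of planning. The lower bounds rely on the agent being unable to recognize a discarded model or score a new one on old rounds.

We have not determined the optimal exponent of $T$ for constant $K$. We also do not know whether a plan-only agent with a small pool can match Theorem 4.

## References

- Abe, N., and Long, P. 1999. Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- *A Few Experts Suffice: Near-Optimal (Private) Online Learning with Limited Subscriptions.* 2026. arXiv:2612.28113.
- Braverman, V., Garg, S., Wang, C., Woodruff, D., and Zhou, S. 2026. Online learning with limited information in the sliding window model. arXiv:2601.03533.
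- Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
- Foster, D., and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Hutter, M. 2005. *Universal Artificial Intelligence*. Springer.
- Laskey, K. 1992. The bounded Bayesian. *UAI*. arXiv:1303.5413.
- Lattimore, T., Hutter, M., and Sunehag, P. 2013. The sample-complexity of general reinforcement learning. *ICML*.
- Leike, J., Lattimore, T., Orseau, L., and Hutter, M. 2016. Thompson sampling is asymptotically optimal in general environments. *UAI*.
- Liau, D., Price, E., Song, Z., and Yang, G. 2018. Stochastic multi-armed bandits in constant space. *AISTATS*.
- Maillard, O.-A., Nguyen, P., Ortner, R., and Ryabko, D. 2013. Optimal regret bounds for selecting the state representation in reinforcement learning. *ICML*.
- Mourtada, J., and Maillard, O.-A. 2017. Efficient tracking of a growing number of experts. *ALT*.
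- Oesterheld, C., Demski, A., and Conitzer, V. 2023. A theory of bounded inductive rationality. *TARK*.
- Peng, B., and Rubinstein, A. 2023. Near optimal memory-regret tradeoff for online learning. *FOCS*.
- Peng, B., and Zhang, F. 2023. Online prediction in sub-linear space. *SODA*.
- Saad, E. M., and Blanchard, G. 2023. Constant regret for sequence prediction with limited advice. *ALT*.
- Srinivas, V., Woodruff, D., Xu, Z., and Zhou, S. 2022. Memory bounds for the experts problem. *STOC*.
- Sun, W., Jiang, N., Krishnamurthy, A., Agarwal, A., and Langford, J. 2019. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*.
- Sunehag, P., and Hutter, M. 2015. Rationality, optimism and guarantees in general reinforcement learning. *JMLR* 16.
- Yang-Zhao, S., Ng, K. S., and Hutter, M. 2024. Dynamic knowledge injection for AIXI agents. *AAAI*. arXiv:2312.16184.

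## Appendix: Theoretical Results

### Proof of Theorem 1

Write $I=[t_0,t_1]$. In this proof, a specialist drawn during $I$ is called correct if it is correct from its draw until $t_1$. Put
$$\kappa=1-(1-w)^m\ge\tfrac12\min\{1,wm\}.$$
Number the terms that meet $I$ by $0,1,2,\dots$.

**Part 1: The frozen run.** Fix a term, let $s$ be its first round in $I$, and condition on everything before round $s$. Call a block of the term *new* if it begins at or after $s$. In term $0$, at most $J$ blocks that meet $I$ are not new. In later terms all blocks are new.

The *frozen run* continues the interaction from $s$ to $t_1$ as though the term never ended. The committee is kept and reweighted, and scouts are used as usual. Alongside this run, draw the challengers of the new blocks and compute all leads. Let $\sigma$ be the first round in which a lead exceeds $4\lambda$, with $\sigma=\infty$ if there is none by $t_1$. The actual term coincides with the frozen run through round $\min\{\sigma,t_1\}$.

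The frozen run does not depend on the challengers, and the operator's distribution depends only on the history. Hence, **given the frozen run, the challenger sets of the new blocks are independent, and each contains a correct specialist with probability at least $\kappa$.**

Say that the term *succeeds* if $\sigma<\infty$ and some new block containing $\sigma$ has a correct challenger. Say that it *closes* if it succeeds or $\sigma=\infty$. A term other than term $0$ closes whenever its root block has a correct challenger. For such a term,
$$\Pr(\text{closes})\ge\kappa. \tag{1}$$

**Part 2: Blocks with large error.** Let $G$ be the event that, in the frozen run,
$$\sum_{u=t'}^{t}(\ell_u-\ell_u^*)\ge\frac12\sum_{u=t'}^te_u-\lambda\qquad\text{for all }s\le t'\le t\le t_1. \tag{2}$$
This event is determined by the frozen run. By Proposition 2, $\Pr(G^c)\le Te^{-\lambda}$.

For a new block $\beta$, let $\tau_\beta$ be the first round of $\beta$, no later than $t_1$, by which the errors $e_u$ in $\beta$ sum to more than $10\lambda$. Call $\beta$ *heavy* if this round exists. Let $N$ count the heavy blocks with $\tau_\beta\le\sigma$.

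Fix a frozen run in $G$ and a heavy block $\beta$. Define $\sigma_{-\beta}$ like $\sigma$, but ignoring the challengers of $\beta$. Then $\sigma\le\sigma_{-\beta}$, and $\sigma_{-\beta}$ is independent of the challengers of $\beta$.

A correct challenger has loss $\ell_u^*$. By (2), a correct challenger of $\beta$ has lead greater than $4\lambda$ at time $\tau_\beta$. If such a challenger exists and $\sigma_{-\beta}\ge\tau_\beta$, it follows that $\sigma\in\beta$. Therefore, conditionally on the run,
$$\Pr(\sigma\in\beta\text{ and }\beta\text{ has a correct challenger})\ge\kappa\Pr(\sigma_{-\beta}\ge\tau_\beta)\ge\kappa\Pr(\sigma\ge\tau_\beta).$$
The event on the left implies success, and at most $J$ blocks contain $\sigma$. Summing over heavy blocks and averaging over runs gives
$$\mathbb E[N\mathbf 1_G]\le\frac J\kappa\Pr(\text{succeeds}). \tag{3}$$

**Part 3: The error of one term.** Consider the rounds from $s$ to $\min\{\sigma,t_1\}$. Mark every block counted by $N$, and every block that meets this range and is not new. Add single rounds as unmarked leaves of the block tree.

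Every unmarked node has error at most $10\lambda$ within the range. If the root is unmarked, this bounds the error of the term. Otherwise every round lies in an unmarked child of a marked block, and each marked block has $b$ children.

Let $E_k$ be the error of term $k$ within $I$. We have shown that
$$E_k\le10\lambda\big(1+bJ\,\mathbf 1\{k=0\}+bN\big).$$
Use (3) on $G$, the bound $E_k\le T$ on $G^c$, and (1) when $k\ge1$. Conditionally on the past of the term, this gives
$$\mathbb E E_k\le10\lambda(1+bJ)\left(\mathbf 1\{k=0\}+\frac{\Pr(\text{closes})}{\kappa}\right)+T^2e^{-\lambda}.$$

Sum this inequality over the terms up to and including the first one that closes, or over all terms if none closes. Whether a term belongs to this collection is known when it starts. The collection has at most $T$ terms, and at most one of them closes. Its expected total error is therefore at most
$$10\lambda(1+bJ)(1+1/\kappa)+T^3e^{-\lambda}. \tag{4}$$

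**Part 4: After success.** If any rounds of $I$ remain, the next committee contains a correct specialist. Consider the frozen run of this next term, which starts at some round $s$.

Apply Proposition 2 to the mixture from every starting round, and to each of the at most $MT$ challengers from the round of its draw. Except with probability $(M+1)Te^{-\lambda}$, inequality (2) holds and every challenger $i$, drawn at $t'$, satisfies
$$\sum_{u=t'}^t(\ell_{u,i}-\ell_u^*)\ge-\lambda\quad\text{throughout its block}.$$

By Proposition 1, $\sum_{u=s}^t(\ell_u-\ell_u^*)\le2\ln M\le2\lambda$. By (2), $\sum_{u=s}^{t'-1}(\ell_u-\ell_u^*)\ge-\lambda$. Hence $\sum_{u=t'}^t(\ell_u-\ell_u^*)\le3\lambda$, and no lead exceeds $4\lambda$. The term thus lasts through $t_1$, and (2) bounds its error by $6\lambda$.

The expected error after the first closing term is at most $6\lambda+(M+1)T^2e^{-\lambda}$. Add this to (4) and use $(M+2)T^3e^{-\lambda}\le1\le\lambda$ and $bJ\ge2$:
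$$\mathbb E\sum_{t\in I}e_t\le10\lambda(1+bJ)(1+1/\kappa)+7\lambda\le\frac{34\lambda bJ}{\kappa}\le B.\qquad∎$$

### Proof of Theorem 2

Fix $t\in I$ and condition on everything before the scout is drawn. The number $D=V_t^*-V_{t,\xi}(\hat\pi_t)$ is then fixed, and
$$V_t^*-V_t(\pi_t)=D+\big[V_{t,\xi}(\hat\pi_t)-V_{t,\xi}(\pi_t)\big]+\big[V_{t,\xi}(\pi_t)-V_t(\pi_t)\big].$$
The first bracket has expectation $\mathbb E[g_t/(1+\gamma g_t)]\le1/\gamma$. The second is at most $\sqrt{e_t}\le1/(4\gamma)+\gamma e_t$.

Suppose $D>1/\gamma$. With probability at least $w$ the scout is correct. In that case $V_t(\pi_t')=V_t^*$, so
$$V_t(\pi_t')-V_{t,\xi}(\pi_t')=D+g_t.$$
Given such a scout, the expectation of $e_t$ is at least
$$\frac{(D+g_t)^2}{1+\gamma g_t}\ge\frac{(D+g_t)^2}{\gamma(D+g_t)}\ge\frac D\gamma.$$
Thus $D\le1/\gamma+(\gamma/w)\mathbb Ee_t$ in all cases.

The expected regret of the round is therefore at most $3/\gamma+(2\gamma/w)\mathbb Ee_t$. Sum over $I$ and apply Theorem 1. Summing over the $S$ phases and substituting $\gamma$ gives the second statement. ∎

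### Proof of Theorem 3

Put $n=\lfloor1/w\rfloor\ge32$ and $K'=\min\{K,n\}$. We first treat one phase of length $T\ge n$. We construct a random instance and bound the average regret from below, which implies the same bound for some fixed instance. Set
$$\Delta=\frac1{1500}\min\left\{1,\frac n{\sqrt{K'T}}\right\}.$$

**Part 1: The instance.** There are $n$ actions and no informative observations. Divide time into *epochs* of $n$ rounds. For each epoch $k$, draw an independent uniform permutation $\phi_k$ of $[n]$. An action becomes *saturated* once it has been played 16 times in the current epoch.

Define models $\rho_1,\dots,\rho_n$ with Bernoulli rewards. Under $\rho_i$ in epoch $k$, action $\phi_k(i)$ has mean $1/2+\Delta$ as long as it is unsaturated. All other rewards have mean $1/2$. The plan of $\rho_i$ is $\phi_k(i)$.

The environment is $\rho_{i^*}$ for a uniform $i^*$. The operator samples the $n$ models uniformly, so it is $w$-competent. Querying $\rho_i$ in epoch $k$ reveals exactly $\phi_k(i)$, and we give this value to the agent for every model it holds.

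**Part 2: The posterior.** Let $p(a)$ be the conditional probability, given the agent's information, that $a=\phi_k(i^*)$ in the current epoch. Put $y(a)=np(a)$. Initially $y\equiv1$.

A fresh draw reveals a uniform action that is independent of everything else, so it does not change $p$.

Within an epoch, the likelihood of each hypothesis $a$, relative to fair coins, is a product of at most 16 factors $1\pm2\Delta$. Let $y$ and $y'$ be the values at the start and end of the epoch. Then $y'(a)$ has conditional mean $y(a)$, and
$$\frac{y(a)}r\le y'(a)\le r\,y(a),\qquad r=\left(\frac{1+2\Delta}{1-2\Delta}\right)^{16}\le1+70\Delta<\frac32. \tag{5}$$

Between epochs, actions are relabelled by $\phi_{k+1}\phi_k^{-1}$, which is a uniform permutation independent of the past. The agent learns this permutation only on the at most $K$ actions belonging to carried models. Those actions keep their posterior masses under their new labels. The remaining mass is spread equally over the other actions.

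**Part 3: A potential.** Define the convex, continuously differentiable function
$$\psi(y)=\begin{cases}0,&y\le3,\\(y-3)^2,&3<y\le4,\\2y-7,&y>4,\end{cases}$$
and let $\Phi=\sum_a\psi(y(a))$. Initially $\Phi=0$. By convexity, the step between epochs does not increase $\Phi$.

Consider one action during one epoch. If the segment from $y(a)$ to $y'(a)$ misses $[3,4]$, then $\psi$ is affine on it. Otherwise (5) gives $y(a)\le6$. Since $\psi'$ is 2-Lipschitz, in both cases
$$\psi(y'(a))\le\psi(y(a))+\psi'(y(a))\big(y'(a)-y(a)\big)+36(r-1)^2.$$
The linear term has conditional mean zero. Each action therefore adds at most $36(r-1)^2$ to $\mathbb E\Phi$.

If $K\le n/2$, every action not belonging to a carried model starts the epoch with $y(a)\le n/(n-K)\le2$. It ends with $y'(a)\le3$ and contributes nothing. So at most $K$ actions contribute. If $K>n/2$, at most $n\le2K'$ actions contribute.

Consequently, at the end of every complete epoch,
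$$\mathbb E\Phi\le\frac Tn\cdot72K'(70\Delta)^2\le\frac n4.$$

**Part 4: Regret.** At most $n/16$ actions are saturated at the end of an epoch, and the agent knows which they are. Since $y\le4+\psi(y)$ for all $y\ge0$,
$$\Pr\big(\phi_k(i^*)\text{ is saturated}\big)=\frac1n\,\mathbb E\sum_{a\text{ saturated}}y'(a)\le\frac14+\frac{\mathbb E\Phi}n\le\frac12.$$

If $\phi_k(i^*)$ is unsaturated at the end of the epoch, the optimal value was $1/2+\Delta$ throughout. The agent then missed it in at least $n-15\ge n/2$ rounds. Each complete epoch thus has expected regret at least $\Delta n/4$. There are at least $T/(2n)$ complete epochs, so
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\Delta T}8=\frac1{12000}\min\left\{T,\,n\sqrt{T/K'}\right\}.$$

For $S$ phases, concatenate $S$ independent copies of length $\lfloor T/S\rfloor\ge\max\{n,T/(2S)\}$. The operator samples the models of the current copy, and each model predicts $1/2$ outside its own copy. Any leftover rounds have fair-coin rewards and join the last phase.

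The bound applies to each copy, giving total regret $\Omega(\min\{T,n\sqrt{ST/K'}\})$. Finally, $n^2/K'\ge1/(4w\min\{1,wK\})$. ∎

### Proof of Theorem 4

Again we construct a random instance. Put
$$n=8(K+1),\qquad\nu=100(QT)^2,\qquad\Delta=\frac1{3\log_2(T+1)}.$$

**Part 1: Plans and promises.** There are $n$ groups of $\nu$ specialists, and the operator samples all $n\nu$ specialists uniformly. There are $(16T+1)n\nu$ actions and no informative observations. Independently in each round, a uniform random injection assigns every specialist an action, called its *code*. A specialist's plan is its current code.

Each group is *open* or *closed* in each round. Its members promise $1/2+\Delta$ when it is open and $1/2$ when it is closed.

A *test* of specialist $i$ is a round in which its code is played while its group is open. If its first test occurred in round $s$, a test in round $t$ has *age* $t-s+1$. A test of age $\alpha$ closes the group for the next $\alpha$ rounds. Groups are open at all other times.

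Successive tests of one specialist have ages satisfying $\alpha'\ge2\alpha+1$. Hence each specialist is tested at most $\log_2(T+1)$ times. The closures that it causes have total length at most twice the age of its last test.

**Part 2: Rewards.** Choose a uniform group $g^*$. Declare each of its members *genuine* independently with probability $1/4$.

For each member $i$, maintain a number $q_i$, initially $1/4$. After a test of $i$, multiply $q_i$ by $1+2\Delta$ if the reward is 1 and by $1-2\Delta$ if it is 0. The bound on the number of tests gives $q_i\le e^{2/3}/4<1/2$ after every history.

Rewards are Bernoulli. In a test of $i\in g^*$, the mean is
$$\frac12+\Delta\quad\text{if $i$ is genuine},\qquad\frac12-\Delta\frac{q_i}{1-q_i}\quad\text{otherwise}.$$
In every other case the mean is $1/2$. All means lie in $[1/2-\Delta,1/2+\Delta]$.

A genuine specialist has an optimal plan and promises its true value. Give it the true value function on all actions, so that it is correct. Every other specialist assigns $1/2$ to all actions other than its code. A plan-only agent cannot see these additional values.

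**Part 3: The rewards reveal nothing about $g^*$.** Let the *record* consist of the codes, the identities drawn, the agent's randomness, the actions and the rewards so far. All plans, promises and open or closed states are functions of the record.

We claim that, given $g^*$ and the record, the members of $g^*$ are independently genuine with probabilities $q_i$. This holds initially. If it holds before a test of $i\in g^*$, the probability of reward 1 is
$$q_i\left(\frac12+\Delta\right)+(1-q_i)\left(\frac12-\Delta\frac{q_i}{1-q_i}\right)=\frac12.$$
Bayes' rule then gives exactly the stated update of $q_i$ and leaves the other members unchanged. Nothing else in the record depends on which members are genuine. The claim follows by induction.

Every reward is therefore a fair coin given $g^*$ and the preceding record. In particular, the entire record is independent of $g^*$.

**Part 4: Most groups are open.** Let $F$ be the event that some specialist is drawn twice, or that the agent plays the code of a specialist it has not queried in that round.

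A repeated draw has probability at most $(QT)^2/(2n\nu)\le1/16$. In any round, the codes of unqueried specialists are uniform among the remaining actions. The chance of playing one is at most $n\nu/(|\mathcal A|-n\nu)=1/(16T)$. Thus $\Pr(F)\le1/8$.

Outside $F$, a specialist whose last test has age $\alpha$ was carried across at least $\alpha-1$ round boundaries. The agent carries at most $K$ specialists across each boundary and tests at most $T$ specialists in total. The ages of the last tests therefore sum to at most $(K+1)T$.

By Part 1, the number of pairs consisting of a group and a round in which it is closed is then at most $2(K+1)T=nT/4$. Since $g^*$ is uniform and independent of the record, it is open in at least $(1-\frac14-\frac18)T=5T/8$ rounds in expectation.

**Part 5: Regret.** Put
$$Z=\sum_{t=1}^T\left(\frac12+\Delta\,\mathbf 1\{g^*\text{ is open in round }t\}-V_t(\pi_t)\right).$$
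Then $0\le Z\le2\Delta T$. Parts 3 and 4 give $\mathbb EZ\ge5\Delta T/8$.

Let $U$ be the event that at least $\nu/8$ specialists are genuine. Hoeffding's inequality gives $\Pr(U^c)\le e^{-\nu/32}\le1/16$. Hence $\mathbb E[Z\mathbf 1_U]\ge\Delta T/2$.

On $U$ we have $Z=\mathrm{Reg}_T$, and a draw is correct with probability at least $1/(8n)\ge w$. Some fixed choice of codes, group and genuine members in $U$ therefore has expected regret at least $\Delta T/2$. ∎

### Proof of Proposition 3

Draw $N$ specialists in the first round. In each round, follow the remaining specialist with the largest promise, acting arbitrarily if none remains. Drop a specialist when, over the $k$ rounds in which it has been followed, its promises exceed the received rewards by more than $\sqrt{k\ln T}$ in total.

With probability at least $1-1/T$, some draw is correct. By the Azuma–Hoeffding inequality and a union bound over $k$, the first correct draw is dropped with probability at most $1/T$.

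Outside these failure events, the promise followed in round $t$ is at least $V_t^*$. A specialist followed $k_i$ times has total shortfall at most $\sqrt{k_i\ln T}+1$. By the Cauchy–Schwarz inequality,
$$\sum_{t=1}^T(V_t^*-R_t)\le\sqrt{NT\ln T}+N.$$
The failure events add at most 2 in expectation. Since $\mathbb E\sum_t(V_t^*-R_t)=\mathbb E\,\mathrm{Reg}_T$, the result follows. ∎
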